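# Private Decentralized Learning with Small Clipping Thresholds: The Optimal Exponent 2/5 via a Dimension-Free Normal Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** ADP-VRSGP clips each node's minibatch mean gradient at a very small threshold, adds Gaussian noise, and fuses the noisy results. We determine how accurate any method built on such releases can be. If individual gradients deviate from their mean by at most $m$ and the batch size is $b$, the error floor caused by clipping is of order $m/b$ in every dimension, whereas variance-based analyses give $m/\sqrt b$. With $R$ denoting the usual privacy error scale, the optimal expected gradient norm for homogeneous nodes in high dimension is $m(R/m)^{2/5}$, up to a logarithm. This improves on the exponent $1/3$ implied by existing analyses and falls strictly short of the exponent $1/2$ available with a large threshold. The lower bound covers all noise schedules, learning rates, fusion rules, topologies and horizons. For the mean squared gradient norm, we prove a larger floor of $m^2/b^{3/2}$.

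## I. Introduction

Decentralized learning lets a group of devices train one model while each device keeps its own records. Since the exchanged messages can expose those records, gradients are usually clipped and perturbed to obtain differential privacy (DP).

ADP-VRSGP [1] combines this mechanism with stochastic gradient push, a decaying noise schedule, a matching learning rate, and a fusion of past noisy gradients. Two further choices set it apart from standard DP-SGD. It clips the *mean* of the minibatch instead of the individual gradients. It also uses a very small threshold to control the staleness of fused gradients: in its experiments, the threshold falls from $0.1$ to about $4\times10^{-6}$. Once clipping is active, a node releases only a noisy direction.

The convergence theorem of [1] gives no information in this regime. When almost all of each gradient is clipped away, its clipping term exceeds the quantity being bounded. We ask what accuracy is achievable there, and how much better schedules or fusion rules could add.

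The answer depends on a trade-off in the batch size $b$. A larger batch makes the direction more faithful, but the required noise grows in proportion to $b$. Let $m$ bound the deviation of individual gradients, let $a$ bound the heterogeneity of the nodes, and let $R$ be the privacy scale defined in (3). For $a=0$, the standard variance argument gives error $m/\sqrt b+bR$, whose minimum is of order $m(R/m)^{1/3}$.

Our contributions are the following.

1. We prove a Berry–Esseen bound for the expected direction of a minibatch mean. It needs no symmetry or density, and its constant depends on neither the dimension nor the conditioning of the covariance. It lowers the clipping floor from $m/\sqrt b$ to $m/b$.
2. For small thresholds and high dimension, we show that the minimax expected gradient norm is
$$\mathcal E=a+\frac mb+\sqrt{m\sqrt b\,R}+bR$$
up to a factor $O(\ln(eb))$. Fusing the releases and normalizing again attains it. For $a=0$, the best batch size gives $m(R/m)^{2/5}$.
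3. We construct smooth losses that force a mean squared gradient norm of order $m^2/b^{3/2}$. For nearly homogeneous nodes and a Huber-type error measure, this shows that constant noise without fusion is optimal up to a constant.

Section II discusses earlier work, and Section III states the model. Section IV gives the algorithms and the normal approximation. Section V contains the upper and lower bounds, and Section VI concludes. Proofs are in the appendices.

## II. Related Work

**Private nonconvex optimization.** Gradient perturbation attains the exponent $1/2$ when gradients are bounded or the threshold exceeds the sampling noise. This holds both centrally [2] and over time-varying digraphs [3]. Arora et al. [4] reach $2/3$ by privatizing gradient differences, which is a different kind of release.

**Clipping bias.** Under a variance bound $\sigma^2$, Koloskova et al. [5] show that clipped SGD with threshold $G$ has the tight floor $\min\{\sigma,\sigma^2/G\}$. For a minibatch and a small threshold, this is $m/\sqrt b$. Symmetric noise removes the floor [6], and so does momentum applied *before* normalization [7]. For normalized SGD on quasi-convex problems, Hazan et al. [8] show that accuracy $\alpha$ needs batches of order $1/\alpha$ and that order $1/\alpha^2$ suffices. We reuse their idea of rare large gradients.

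**Normal approximation for signs and medians.** Safaryan and Richtárik [9] apply the scalar Berry–Esseen theorem to coordinatewise sign methods. Minsker [10] and Minsker and Strawn [11] bound the bias of the geometric median of block means. Their improved multivariate bounds involve the dimension or additional distributional conditions. Lemma 1 needs only boundedness.

**Oracle lower bounds.** Randomly rotated chains for nonconvex problems come from [12], [13]. Menart and Nikolov [14] force a convex optimizer with a private oracle to acquire $\Omega(d)$ nats about each hidden vector. Our proof of Theorem 3 combines these two ideas.

## III. Preliminary and Problem Formulation

**Communication topology.** In round $t$, the $n$ nodes communicate over a directed graph with self-loops. Each node divides its mass equally among its out-neighbors, which defines a column-stochastic matrix $P^t$.

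**Decentralized learning problem.** Node $i$ holds $N_i\ge40b$ records with differentiable losses $f_i(x;j)$ on $\mathbb R^d$. Their average is $f_i$, and $f=\frac1n\sum_if_i$. As in [1, Sec. III], the main criterion is the expected gradient norm.

For $G\ge0$, put $u_G(v)=v/\max\{\|v\|,G\}$, with $u_0(0)=0$. The triangle inequality gives
$$\|u_G(v)-u_G(v')\|\le 2\|v-v'\|/\|v\|\qquad(v\ne0).\tag{1}$$

**Definition 1 (Release).** A request specifies a node $i$, a point $z$, a threshold $G>0$ and a precision $\nu>0$. The node draws a fresh uniform $b$-subset $B$ of its records and releases
$$y=u_G\Big(\frac1b\sum_{j\in B}\nabla f_i(z;j)\Big)+\nu^{-1/2}\zeta,\qquad\zeta\sim N(0,I_d).$$

This is the noisy gradient of [1] divided by its threshold, with the sampling step read as sampling without replacement. The noise calibration in [1, Thm. 1] limits the total precision of node $i$ to
$$\Pi_i=\frac{\epsilon_i^2N_i^2}{c_2^2\,b^2\ln(1/\delta_i)},\tag{2}$$
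where $c_2$ is an absolute constant.

Our algorithms spend $\Pi_i$ in arbitrarily many equal parts. For sufficiently many parts, a suitable $c_2$ and $\epsilon_i\le\ln(1/\delta_i)$, they are $(\epsilon_i,\delta_i)$-DP by the subsampling and composition theorems of [15]. Our proofs use privacy only through (2).

**Definition 2 (Protocol).** A protocol with batch size $b$ makes an arbitrary finite number of requests and outputs a point $\hat x$. Each request and the output may depend on internal randomness and on all earlier releases of all nodes. On every execution, the precisions at node $i$ sum to at most $\Pi_i$.

This class includes ADP-VRSGP with any schedule, fusion rule and network. With $L$ the smoothness constant and $\Delta$ the initial gap, define
$$\phi^2=\frac d{n^2}\sum_i\frac{c_2^2\ln(1/\delta_i)}{N_i^2\epsilon_i^2},\qquad R=\sqrt{L\Delta}\,\phi.\tag{3}$$
Neither quantity depends on $b$, and $\frac d{n^2}\sum_i\Pi_i^{-1}=b^2\phi^2$.

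**Table I. Summary of notation**

| Symbol | Meaning |
|---|---|
| $r=a+m/b$ | Clipping floor |
| $s=a+m/\sqrt b$ | Spread of a minibatch gradient |
| $\ell(t)=t^2/(t+s)$ | Huber-type error measure |
| $\Lambda=\ln(eb)$ | Logarithmic factor |
| $V=\sum_i\Pi_i$ | Total precision |
| $c,C$ | Positive absolute constants that may change between uses |

## IV. The Algorithms

### A. Constant-Noise Gradient Push

**Algorithm 1.** Set $x_i^0=z_i^0=0$, $w_i^0=1$ and $\gamma=\sqrt{\Delta/L}/(Tb\phi)$. For $t=0,\dots,T-1$:

1. Node $i$ makes a release $y_i^t$ at $z_i^t$ with threshold $G$ and precision $\Pi_i/T$.
2. It sets $x_i^{t+1}=\sum_jP^t_{ij}(x_j^t-\gamma y_j^t)$, $\;w_i^{t+1}=\sum_jP_{ij}^tw_j^t$, and $z_i^{t+1}=x_i^{t+1}/w_i^{t+1}$.

Output $z_i^t$ for a uniformly random node $i$ and round $t<T$.

This is ADP-VRSGP with constant schedules and no fusion.

### B. Fusion with Renormalization

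**Algorithm 2.** For a small absolute constant $c_0$, let
$$K^*=\frac{c_0\min\{1,bR/s\}}{\Lambda b^2\phi^2},\qquad K=\lfloor K^*\rfloor.$$
If $K=0$, output $0$. Otherwise set $x^0=0$ and $\gamma=\sqrt{\Delta/(LK)}$, and take any integer $\tau\ge1/(Kb^2\phi^2)$. For $k=0,\dots,K-1$:

1. Node $i$ makes $\tau$ releases at $x^k$, each with threshold $G$ and precision $\Pi_i/(K\tau)$.
2. The nodes flood their averages through the network and compute the mean $\hat h$ of all $n\tau$ releases.
3. Every node sets $x^{k+1}=x^k-\gamma\,u_0(\hat h)$.

Output $x^k$ for a uniformly random $k<K$.

The second normalization keeps the iterate from lingering where sampling noise weakens the mean direction.

### C. Impact Analysis of Minibatch Clipping

Let $\xi_1,\dots,\xi_N\in\mathbb R^d$ have sum zero and norms at most $m$. Let $\bar\xi$ be the mean of a uniform $b$-subset, where $b\le N/2$. Define
$$\omega=\frac{N-b}{bN^2},\qquad\Sigma=\omega\sum_j\xi_j\xi_j^\top,\qquad\sigma^2=\operatorname{tr}\Sigma,\qquad Z\sim N(0,\Sigma).$$
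Then $\sigma\le m/\sqrt b$ and $E\|\bar\xi\|^2=\frac N{N-1}\sigma^2\le2\sigma^2$. The next two lemmas assume $\sigma>0$.

**Lemma 1.** For all $\mu\in\mathbb R^d$ and $G\ge0$,
$$\big\|E\,u_G(\mu+\bar\xi)-E\,u_0(\mu+Z)\big\|\le C\,\frac{m/b+G}{\sigma}.$$

*Proof.* See Appendix A.

**Lemma 2.** For all $\mu\in\mathbb R^d$ and $r>0$, there is a symmetric matrix $A$ such that $\|E\,u_0(\mu+Z)-A\mu\|\le r/\sigma$ and
$$\frac c{\|\mu\|+\sigma+r}\,I\preceq A\preceq\frac{\operatorname{arsinh}(\sigma/r)}\sigma\,I.$$

*Proof.* See Appendix B.

A small mean $\mu$ thus produces a signal of order at least $\|\mu\|/\sigma$, while departures from normality produce a bias of order $m/(b\sigma)$. The factor $1/\sigma$ cancels when the two are compared, which explains the floor $m/b$.

## V. Theoretical Analysis

**Assumption 1.** Each $\nabla f_i$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.

**Assumption 2.** For all $i,j,x$, we have $\|\nabla f_i(x)-\nabla f(x)\|\le a$ and $\|\nabla f_i(x;j)-\nabla f_i(x)\|\le m$, where $a\ge0$ and $m>0$.

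**Assumption 3.** For some $J$, the union of the graphs in each successive block of $J$ rounds is strongly connected.

These are the assumptions of [1], except that we impose the bound on individual records at each node instead of on average over nodes. An *instance* is a collection of losses satisfying Assumptions 1 and 2.

**Lemma 3.** Let $G\le r$ and $g=\nabla f(z)$, and let $h_i$ be the expected release of node $i$ at $z$.

1. We always have $\langle g,h_i\rangle\ge c\,\ell(\|g\|)-Cr$.
2. If $\|g\|\ge C\sqrt\Lambda\,r$, then $\langle g,h_i\rangle\ge c\max\{\ell(\|g\|),\ \|g\|\|h_i\|/\sqrt\Lambda\}$.
3. If $a=0$ and $\|g\|\ge Cm/b$, then $\langle g,h_i\rangle\ge c\,\ell(\|g\|)$.

*Proof.* See Appendix C.

**Theorem 1.** Let Assumptions 1–3 hold and let $G\le r$. There is a constant $\Gamma\ge1$, depending only on the network, such that for $T\ge(\Gamma n/(b\phi))^2$ Algorithm 1 satisfies
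$$\frac1{nT}\sum_{t<T}\sum_iE\,\ell(\|\nabla f(z_i^t)\|)\le C(r+bR).$$

*Proof.* See Appendix D.

**Theorem 2.** Let Assumptions 1–3 hold and let $G\le r$. Then Algorithm 2 satisfies $E\|\nabla f(\hat x)\|\le C\Lambda\mathcal E$.

*Proof.* See Appendix E.

Both theorems allow personalized budgets. For the lower bounds, we assume that all nodes have the same $N,\epsilon,\delta$, so that $V=d/(b\phi)^2$, and that
$$n\ge2,\qquad L\Delta\ge12m^2+a^2.\tag{4}$$
In all our hard instances, every individual loss is also $L$-smooth.

**Theorem 3.** Assume (4), $\phi\le1$ and $d\ge C\phi^{-5}$. For every protocol, whatever its thresholds, there is an instance on which
$$\Pr\Big[\|\nabla f(\hat x)\|\ge c\min\big\{\sqrt{L\Delta},\ \sqrt{m\sqrt b\,R}+bR\big\}\Big]\ge\frac12.$$

*Proof.* See Appendix F.

The dimension condition does not involve the number of rounds. It holds, for example, when $d\asymp N^{3/2}$ and $N\to\infty$ with $n,\epsilon,\delta$ fixed.

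**Theorem 4.** Assume (4), and let $d\ge1$ be arbitrary.

1. For every protocol with thresholds at most $r/320$, some instance has $E\|\nabla f(\hat x)\|\ge cr$.
2. Suppose $a\le m/b$. For every protocol with thresholds at most $G_*=cm/(b^6(1+V)^2)$, some instance has
$$E\,\ell(\|\nabla f(\hat x)\|)\ge \frac{cm}b\qquad\text{and}\qquad E\|\nabla f(\hat x)\|^2\ge\frac{cm^2}{b^{3/2}}.$$

*Proof.* See Appendix G.

**Corollary 1.** Assume the conditions of Theorem 3.

1. Let $b\phi\le1$. Among protocols with thresholds at most $r/320$, the minimax value of $E\|\nabla f(\hat x)\|$ lies between $c\mathcal E$ and $C\Lambda\mathcal E$.
2. Let $b\phi\le1$ and $a\le m/b$. Among protocols with thresholds at most $G_*$, the minimax value of $E\,\ell(\|\nabla f(\hat x)\|)$ is $\Theta(m/b+bR)$, and Algorithm 1 attains it.
3. Let $a=0$ and $R\le m$, and put
$$\alpha_*=m(R/m)^{2/5}.$$
For every batch size, every protocol with thresholds at most $\alpha_*/320$ has $E\|\nabla f(\hat x)\|\ge c\alpha_*$ on some instance. If $N\ge40\lceil m/\alpha_*\rceil$, Algorithm 2 with $b=\lceil m/\alpha_*\rceil$ and any such threshold attains $C\alpha_*\ln(em/R)$.

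*Proof.* See Appendix H.

**Remark 1.** A threshold of order $m$ permits error $m(R/m)^{1/2}$ [2]. Corollary 1 shows that a threshold well below the target accuracy loses a polynomial factor, which no schedule or fusion rule recovers. For $a=0$, $R\le m$ and thresholds at most $G_*$, Theorems 3 and 4 also give $E\|\nabla f(\hat x)\|^2\ge cm^2(R/m)^{3/4}$ at every batch size. We do not claim a matching upper bound for this untruncated square.

**Remark 2.** Lemma 3 also applies to non-private normalized SGD, since its proof allows $G=0$. Take $n=1$, a target $\alpha\le m$, batch size $b=\lceil Cm/\alpha\rceil$ and step size $c\,\ell(\alpha)/L$. By part 3, each step decreases $f$ by at least $c\,\ell(\alpha)^2/L$ in expectation until $\|\nabla f\|\le\alpha$. Such a point is therefore visited after $O(L\Delta m^2/\alpha^4)$ samples in expectation. For smooth objectives with bounded noise, the smaller of the two batch orders in [8] suffices.

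## VI. Conclusion

Clipping a minibatch mean at a small threshold creates a floor of order $m/b$, and the best resulting privacy exponent is $2/5$. The lower bounds apply to every way of scheduling and post-processing the releases at a fixed batch size. They do not apply to methods that alter the vector before clipping it.

Two questions remain open. The first is whether the logarithm in Theorem 2 is necessary. The second is whether combining several batch sizes in one run can beat $2/5$.

## Appendix A. Proof of Lemma 1

We use Höglund's theorem [16]. Let $x_1,\dots,x_N$ be reals with sum zero, not all zero, and let $p=b/N$. The Kolmogorov distance between the sum of $b$ draws without replacement and $N(0,p(1-p)\sum x_j^2)$ is at most
$$\frac{C}{\sqrt{p(1-p)}}\cdot\frac{\sum|x_j|^3}{(\sum x_j^2)^{3/2}}.$$

Let $\theta\sim N(0,I_d)$ and $Q=\theta^\top\Sigma\theta$. Given $\theta$, the Kolmogorov distance between $\langle\theta,\bar\xi\rangle$ and $\langle\theta,Z\rangle$ is then at most
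$$\mathcal K(\theta)=\frac Cb\,Q^{-3/2}\,\omega\sum_j|\langle\theta,\xi_j\rangle|^3.$$

**Step 1: averaging over projections.** We show that for every unit vector $e$,
$$E\big[(1+|\langle e,\theta\rangle|)\,\mathcal K(\theta)\big]\le\frac{Cm}{b\sigma}.\tag{5}$$
Put $M_t=(I+t\Sigma)^{-1}$ and $D(t)=\det(I+t\Sigma)^{-1/2}$. Note that $D(t)\le(1+t\sigma^2)^{-1/2}$.

Write $Q^{-3/2}=c\int_0^\infty t^{1/2}e^{-tQ/2}dt$. Weighting the law of $\theta$ by $e^{-tQ/2}$ gives $D(t)$ times the law $N(0,M_t)$. By Hölder's inequality and $M_t\preceq I$, the left side of (5) is at most $C\mathcal I/b$, where
$$\mathcal I=\int_0^\infty t^{1/2}D(t)\;\omega\sum_j(\xi_j^\top M_t\xi_j)^{3/2}\,dt.$$
Let $\lambda_1$ be the largest eigenvalue of $\Sigma$.

Suppose first that $\lambda_1\le\sigma^2/2$. Concavity of $\lambda\mapsto\ln(1+t\lambda)$ gives $D(t)\le(1+t\sigma^2/2)^{-1}$. Also,
$$\omega\sum_j(\xi_j^\top M_t\xi_j)^{3/2}\le m\operatorname{tr}(M_t\Sigma)=-2m\,D'(t)/D(t).$$
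Integration by parts yields $\mathcal I\le m\int_0^\infty t^{-1/2}D(t)\,dt\le Cm/\sigma$.

Suppose next that $\lambda_1>\sigma^2/2$. Write $D(t)=(1+t\lambda_1)^{-1/2}D_2(t)$, where $D_2$ is nonincreasing and $D_2(0)=1$. Split each $\xi_j$ along the top eigenvector and its orthogonal complement. Since $(x+y)^{3/2}\le\sqrt2(x^{3/2}+y^{3/2})$,
$$\omega\sum_j(\xi_j^\top M_t\xi_j)^{3/2}\le\sqrt2\,m\Big[\frac{\lambda_1}{(1+t\lambda_1)^{3/2}}-\frac{2D_2'(t)}{D_2(t)}\Big].$$
Using $t^{1/2}D(t)\le\lambda_1^{-1/2}D_2(t)$, we get $\mathcal I\le4\sqrt2\,m/\sqrt{\lambda_1}\le8m/\sigma$. This proves (5).

**Step 2: the case $G=0$.** Rotation invariance gives
$$u_0(v)=\sqrt{\pi/2}\;E\big[\theta\operatorname{sign}\langle\theta,v\rangle\big].$$
For fixed $\theta$, the expected signs of $\langle\theta,\mu+\bar\xi\rangle$ and $\langle\theta,\mu+Z\rangle$ differ by at most $2\mathcal K(\theta)$. Taking inner products with $e$ and applying (5) proves the lemma for $G=0$.

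**Step 3: positive thresholds.** Put $v=\mu+\bar\xi$. Since $\|u_G(v)-u_0(v)\|\le\mathbf 1\{\|v\|\le G\}$, it suffices to bound $\Pr[\|v\|\le G]$. Markov's inequality gives
$$\Pr[Q<\sigma^2/100]\le e^{1/2}D(100/\sigma^2)<0.17.$$
For fixed $v$ with $\|v\|\le G$, we have $\Pr_\theta[|\langle\theta,v\rangle|\le G]>0.68$. Therefore
$$\tfrac12\Pr[\|v\|\le G]\le\Pr\big[|\langle\theta,v\rangle|\le G,\ Q\ge\sigma^2/100\big]\le\frac{10G}\sigma+2E\,\mathcal K(\theta).$$
The last step conditions on $\theta$ and compares with the Gaussian. Now apply (5). ∎

## Appendix B. Proof of Lemma 2

The identity $\|v\|^{-1}=(2\pi)^{-1/2}\int_0^\infty t^{-1/2}e^{-t\|v\|^2/2}dt$ and a Gaussian integral give
$$E\,u_0(\mu+Z)=\frac1{\sqrt{2\pi}}\int_0^\infty t^{-1/2}D(t)\,e^{-t\mu^\top M_t\mu/2}M_t\mu\,dt.$$
Define
$$A=\frac1{\sqrt{2\pi}}\int_0^{r^{-2}}t^{-1/2}D(t)\,e^{-t\mu^\top M_t\mu/2}M_t\,dt.$$

Since $\|M_t\mu\|^2\le\mu^\top M_t\mu$, we have $e^{-t\mu^\top M_t\mu/2}\|M_t\mu\|\le t^{-1/2}$. Together with $D(t)\le t^{-1/2}/\sigma$, this bounds the omitted integral by $r/\sigma$.

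The upper bound on $A$ follows from
$$\int_0^{r^{-2}}t^{-1/2}(1+t\sigma^2)^{-1/2}dt=\frac2\sigma\operatorname{arsinh}(\sigma/r).$$
For the lower bound, restrict to $t\le(\|\mu\|+\sigma+r)^{-2}$. There $M_t\succeq I/2$, and both $D(t)$ and the exponential factor are at least $e^{-1/2}$. ∎

## Appendix C. Proof of Lemma 3

Apply Section IV-C to $\xi_j=\nabla f_i(z;j)-\nabla f_i(z)$. Write $\mu=\nabla f_i(z)=g+\delta$, where $\|\delta\|\le a\le r$. We use $\ell(t)\le t$ and $\|h_i\|\le1$ throughout.

If $\|g\|<32r$, part 1 is immediate, and the other parts are vacuous for $C\ge32$.

If $\|g\|\ge16(\sigma+r)$, then $u_G(g)=g/\|g\|$. By (1),
$$\big\|h_i-g/\|g\|\big\|\le2(a+\sqrt2\sigma)/\|g\|\le\tfrac12.$$
Hence $\langle g,h_i\rangle\ge\|g\|/2$, and all three parts hold.

In the remaining case, $\sigma>r$ and $\|g\|<32\sigma$. Since $\sigma/r\le\sqrt b$, Lemmas 1 and 2 give
$$\|h_i-A\mu\|\le\frac{Cr}\sigma,\qquad A\succeq\frac c\sigma I,\qquad\|A\|\le C\min\Big\{\frac1r,\frac\Lambda\sigma\Big\}.$$
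Put $W=g^\top Ag$, so that $W\ge c\|g\|^2/\sigma\ge c\,\ell(\|g\|)$. Young's inequality gives
$$\langle g,h_i\rangle\ge W-|g^\top A\delta|-\frac{Cr\|g\|}\sigma\ge\frac W2-a^2\|A\|-\frac{Cr^2}\sigma.$$
The subtracted terms are at most $Cr$, which proves part 1. Under the hypothesis of part 2 or part 3, they are at most $W/4$, so $\langle g,h_i\rangle\ge W/4$.

Finally, under the hypothesis of part 2,
$$\|g\|\|h_i\|\le\|g\|\sqrt{\|A\|W}+\frac{C\Lambda r\|g\|}\sigma\le C\sqrt\Lambda\,W.\qquad∎$$

## Appendix D. Proof of Theorem 1

Let $\bar x^t$ and $\bar y^t$ be the averages over nodes. Column stochasticity gives $\bar x^{t+1}=\bar x^t-\gamma\bar y^t$. By (2) and (3),
$$E\|\bar y^t\|^2\le1+Tb^2\phi^2,\qquad E\|y_j^t\|\le1+nb\phi\sqrt T.$$

By the perturbed push-sum lemma [17, Lemma 1], $z_i^t-\bar x^t$ is a linear combination of the past increments $\gamma y_j^k$, with deterministic coefficients that decay geometrically in $t-k$. Let $\Gamma\ge1$ bound the sum of their absolute values, uniformly in $i$ and $t$. Then
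$$E\|z_i^t-\bar x^t\|\le\Gamma\gamma(1+nb\phi\sqrt T).$$

Let $h_i^t$ be the conditional mean of $y_i^t$. Sum the smoothness inequality for $f(\bar x^{t+1})$, and replace $\nabla f(\bar x^t)$ by $\nabla f(z_i^t)$ using $\|h_i^t\|\le1$. This gives
$$\frac1{nT}\sum_{t,i}E\langle\nabla f(z_i^t),h_i^t\rangle\le\frac\Delta{\gamma T}+\frac{L\gamma}2(1+Tb^2\phi^2)+L\Gamma\gamma(1+nb\phi\sqrt T)\le5bR.$$
Part 1 of Lemma 3 completes the proof. ∎

## Appendix E. Proof of Theorem 2

We have $\sqrt{sbR}\le\mathcal E$, and hence
$$\sqrt{L\Delta/K^*}=\sqrt{\Lambda/c_0}\,\max\{bR,\sqrt{sbR}\}\le C\sqrt\Lambda\,\mathcal E.$$
If $K=0$, the claim follows from $\|\nabla f(0)\|\le\sqrt{2L\Delta}$. Otherwise $K\ge K^*/2$.

Condition on $x^k$, and put $g=\nabla f(x^k)$ and $h=\frac1n\sum_ih_i$. Then
$$E\|\hat h-h\|^2\le\frac1{n\tau}+Kb^2\phi^2\le\frac{2c_0}\Lambda\min\{1,bR/s\}.$$
Let $\alpha=C\sqrt\Lambda\,r+\sqrt{sbR}$. If $\|g\|\ge\alpha$, averaging part 2 of Lemma 3 over the nodes gives
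$$\langle g,u_0(h)\rangle\ge\frac{c\|g\|}{\sqrt\Lambda},\qquad\|h\|\ge\frac{c\|g\|}{\|g\|+s}\ge c\min\{1,\sqrt{bR/s}\}.$$
By (1), $E\|u_0(\hat h)-u_0(h)\|\le C\sqrt{c_0/\Lambda}$. For small $c_0$, it follows that $E\langle g,u_0(\hat h)\rangle\ge c\|g\|/\sqrt\Lambda$.

If $\|g\|<\alpha$, the same inner product is at least $-\alpha$. In both cases it is at least $c\|g\|/\sqrt\Lambda-2\alpha$. Summing the smoothness inequality gives
$$E\|\nabla f(\hat x)\|\le C\sqrt\Lambda\big(\alpha+\sqrt{L\Delta/K}\big)\le C\Lambda\mathcal E.\qquad∎$$

## Appendix F. Proof of Theorem 3

Both lower-bound appendices use the following consequence of the joint convexity of relative entropy. For any coupling of $Y$ and $Y'$, independent of $\zeta$,
$$\mathrm{KL}\big(Y+\nu^{-1/2}\zeta\,\big\|\,Y'+\nu^{-1/2}\zeta\big)\le\frac\nu2E\|Y-Y'\|^2.\tag{6}$$
By the chain rule, these bounds add over adaptive requests. We also use the spherical cap bound: a uniform unit vector $v\in\mathbb R^p$ satisfies $\Pr[\langle v,e\rangle\ge t]\le e^{-pt^2/2}$ for every unit vector $e$ and $t\ge0$.

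**Step 1: a chain of hidden directions.** Let $d'=\lceil d/2\rceil$, and let $v_1,\dots,v_K$ be uniformly random orthonormal vectors in $\mathbb R^{d'}$. Write $x_k=\langle v_k,X\rangle$, and let $P_k$ project onto $\{v_1,\dots,v_{k-1}\}^\perp$.

Fix a smooth $S:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. With the convention $x_0=4$, define
$$\kappa_k(X)=S(x_{k-1}-1)\,\big(1-S(\|P_kX\|)\big)\,x_k.$$
This function and its derivatives vanish outside
$$U_k=\{x_{k-1}>2,\ \|P_kX\|<2\}.$$
The sets $U_k$ are disjoint, and the first two derivatives of $\kappa_k$ are bounded by absolute constants. Fix an absolute constant $\beta\in(0,1/4]$ with $\beta\|\nabla\kappa_k\|\le1/4$.

Let $t_0=\beta/(2\sqrt K)$, and define $\chi$ by $\chi(0)=0$ and $\chi'(t)=\min\{2(t-t_0)_+,4\}$. With $C_0=6+10\|S'\|_\infty$ and $\varrho=C_0\sqrt K$, put
$$H_k(X)=\tfrac12\|X\|^2-\big(1-S(\|X\|/\varrho)\big)\sum_{j\le k}\big(\chi(x_j)+\beta\kappa_j(X)\big).$$
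The function $H_k$ depends only on $v_1,\dots,v_k$, and it has four properties.

* **(P1)** $\nabla H_k$ is $C_1$-Lipschitz for an absolute $C_1$. Also $H_k(0)=0$ and $H_k\ge-13K$.
* **(P2)** $\|\nabla H_k-\nabla H_{k-1}\|\le C_0$ everywhere.
* **(P3)** $\nabla H_K(X)=\nabla H_k(X)$ if $\|X\|\ge2\varrho$. The same holds if $X\notin U_{k+1}$ and $x_j\le t_0$ for all $j>k$.
* **(P4)** $\|\nabla H_K(X)\|\ge\beta/2$ if $\|X\|\ge\varrho$ or $x_K\le t_0$.

The sum in $H_k$ vanishes at $0$, is $5\sqrt K$-Lipschitz, and has an $O(1)$-Lipschitz gradient. Each summand is $5$-Lipschitz. The product rule now gives (P1), (P2), and $\|\nabla H_K\|\ge\|X\|-(C_0-1)\sqrt K$. The last inequality proves (P4) for $\|X\|\ge\varrho$. Property (P3) follows from the supports of $\chi$ and $\kappa_j$.

For the rest of (P4), let $\|X\|<\varrho$ and $x_K\le t_0$. Let $\mathcal V=\{4\sum_{j\in I}v_j:I\subseteq\{1,\dots,K\}\}$. Since $|t-\chi'(t)|\ge\operatorname{dist}(t,\{0,4\})-2t_0$,
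$$\|\nabla H_K(X)\|\ge\operatorname{dist}(X,\mathcal V)-\tfrac12.$$
This suffices unless $X$ is at distance less than $1$ from a vertex with some index set $I$. In that case $K\notin I$. Put $k=1+\max(I\cup\{0\})$. Then $x_{k-1}>3$ and $\|P_kX\|<1$, so
$$\langle\nabla H_K(X),v_k\rangle=x_k-\chi'(x_k)-\beta\le t_0-\beta\le-\beta/2.$$

**Step 2: the instance.** For small absolute constants $c_1$ and $c_3$, chosen in this order, set
$$\alpha=c_3\min\Big\{\sqrt{L\Delta},\ \max\big\{\sqrt{m\sqrt bR},\,bR\big\}\Big\},\qquad K=\lfloor c_1L\Delta/\alpha^2\rfloor\ge2.$$
Let $\lambda=2C_1\alpha/(\beta L)$ and $f(x)=(L\lambda^2/C_1)H_K(X)$, where $X$ consists of the first $d'$ coordinates of $x/\lambda$. By (P1), $f$ satisfies Assumption 1. Under the conditions of (P4), $\|\nabla f\|\ge\alpha$.

Since $\alpha\ge c_3R$, we have $K\le C\phi^{-2}$. Also $V\le d\phi^{-2}$. The hypothesis on $d$ therefore ensures
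$$K\le d/4,\qquad d\ge C'K^2\ln(2+KV)\tag{7}$$
for any prescribed absolute constant $C'$.

Every node receives the losses $f(x)+\langle\xi_j,x\rangle$. If $bR\ge\sqrt{m\sqrt bR}$, take $\xi_j=0$ and set $\iota=2$.

Otherwise $b\le1/\phi$, so at least $8b$ coordinates are unused. Divide the records as evenly as possible into $8b$ classes, one for each of $8b$ unused coordinates. Put $\xi_j=\frac m2(e_{\mathrm{class}(j)}-\bar p)$, where $\bar p$ is the vector of class frequencies. These vectors sum to zero and have norm at most $m$.

We have $\|\bar p\|\le1/(2\sqrt b)$, while the frequency vector of any batch has norm at least $1/\sqrt b$. So every batch has $\|\bar\xi\|\ge m/(4\sqrt b)$, and $\bar\xi$ is orthogonal to the first $d'$ coordinates. In this case, set $\iota=C\alpha\sqrt b/m$.

In either case, by (1) and (P2), replacing $H_k$ by $H_{k-1}$ changes the noiseless part of a release by at most $\iota$. This holds for every batch and threshold. Moreover $\alpha\iota\le Cc_3\,bR$. Taking $c_3$ small therefore gives
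$$V\le\tfrac12(K-1)V_0,\qquad\text{where }V_0=d/(320\iota^2).\tag{8}$$

**Step 3: a staged experiment.** Run the protocol in stages $k=1,\dots,K$, answering requests in stage $k$ with $H_k$ in place of $H_K$.

In stage $k<K$, keep the total precision of that stage's requests whose points lie in $U_{k+1}$. When a request would raise this total above $\eta=1/(1000K)$, end the stage and pass the request, unanswered, to the next stage.

Everything through the end of stage $k$ depends on the hidden vectors only through $v_1,\dots,v_k$. By the cap bound, a point with $\|X\|\le2\varrho$ chosen in that stage has $x_j>t_0$ with conditional probability at most $p_0=e^{-cd/K^2}$, for each $j>k$.

By (P3), (6) and (7), the relative entropy of the staged experiment from the real one, with the hidden vectors included, is at most
$$2(K\eta+KVp_0)\le0.004.$$
By Pinsker's inequality, their total variation distance is below $0.05$.

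**Step 4: most stages are expensive.** Call a stage $k<K$ *cheap* if it ends after answering total precision at most $V_0$. Condition on $v_1,\dots,v_{k-1}$ and on the history at the start of stage $k$. Then $v_k$ is uniform on the unit sphere of the range of $P_k$.

Consider two continuations, which answer with $H_k$ and with $H_{k-1}$ respectively. Stop each at the first request that would take its answered precision above $V_0$. By (6), their relative entropy is at most $V_0\iota^2/2=d/640$.

Let $\mathcal A$ be the event that the issued requests lying in $U_{k+1}$, including a final unanswered one, have total precision above $\eta$. A cheap stage implies $\mathcal A$ in the first continuation.

In the second continuation, the requests are independent of $v_k$. Membership in $U_{k+1}$ forces $x_k>\|P_kX\|/\sqrt2$. By the cap bound, Markov's inequality and (7), the probability of $\mathcal A$ there is at most $Ve^{-d/16}/\eta\le e^{-d/32}$. The inequality $P(\mathcal A)\ln(1/P'(\mathcal A))\le\mathrm{KL}(P\|P')+\ln2$ now gives
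$$\Pr[\text{stage }k\text{ is cheap}]\le\frac{d/640+\ln2}{d/32}\le\frac1{10}.$$

By (8), reaching stage $K$ requires at least $(K-1)/2$ cheap stages. By Markov's inequality, this has probability at most $1/5$. If the run ends earlier, (P4) applies to the output except with probability $p_0$.

Thus in the real experiment, $\Pr[\|\nabla f(\hat x)\|<\alpha]\le1/5+p_0+0.05\le1/2$. Some fixed choice of the hidden vectors satisfies the same bound. ∎

## Appendix G. Proof of Theorem 4

All losses depend only on the first coordinate, which we call $x$. For $w\in\mathbb R^N$, write $\bar w$ for its mean and $\bar w_B$ for its mean on a batch $B$.

Let $w^+$ have $\lfloor N/(20b)\rfloor$ *marked* entries equal to $m/2$, and all other entries zero. Then $m/(80b)\le\bar w^+\le m/(40b)$. By the union bound, at least $95\%$ of the batches contain no marked entry.

**Part 1.** Let $f'(x)=A\sin(Lx/A+\varphi)$, with a uniformly random phase $\varphi$ and an amplitude $A$ chosen below.

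If $a\le m/b$, take $A=m/(160b)$. At every node, give record $j$ the derivative $f'+w_j^+-\bar w^+$. A batch mean is at most $-A$ if the batch has no marked entry, and at least $A$ otherwise.

If $a>m/b$, take $A=a/4$. Choose $a_1,\dots,a_n$ with sum zero and $a/2\le|a_i|\le a$, which is possible for $n\ge2$. Give every record of node $i$ the derivative $f'+a_i$.

In both cases the thresholds are at most $A$, so the releases are independent of $\varphi$. Hence $E|f'(\hat x)|=2A/\pi\ge cr$. The oscillation of $f$ is $2A^2/L\le\Delta$, and some fixed phase gives the required instance.

**Part 2.** We build a periodic loss with gentle ascents of slope about $m/b$ and steep descents of slope about $m/\sqrt b$. The law of the released sign is almost the same everywhere.

*Two slopes with the same sign law.* Let $\mathcal N=\binom Nb\ge40$ and $j_*=\lceil0.9\mathcal N\rceil$. Let $q(w)$ be the midpoint of the $j_*$-th and $(j_*+1)$-th smallest batch means of $w$. The map $q$ is $1$-Lipschitz in the maximum norm. Put $F(w)=\bar w-q(w)$.

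Since $j_*+1\le0.95\mathcal N$, we have $q(w^+)=0$. Hence $F(w^+)\ge m/(80b)$.

Let $w^-$ have $\lfloor N/2\rfloor$ entries equal to each of $\pm m/4$, and one zero entry if $N$ is odd. The variable $Y=4b\bar w_B^-/m$ is symmetric and has $EY^2\ge0.9b$. Convex moments under sampling without replacement are at most those under sampling with replacement [18, Thm. 4], so $EY^4\le3b^2$. The Paley–Zygmund inequality gives
$$\Pr[Y>\sqrt b/4]\ge\tfrac12\cdot(8/9)^2\cdot0.27>0.1.$$
Hence $F(w^-)\le-m/(16\sqrt b)$.

For a perturbation $\upsilon\in[0,m/(160b)]^N$ and $\lambda\in[0,1]$, put $w^\lambda=\lambda w^++(1-\lambda)w^-+\upsilon$. The entries of $w^\lambda$ lie in an interval of length $m$, so $|F(w^\lambda)|\le m$. Adding $\upsilon$ changes $F$ by at most $m/(160b)$. Therefore
$$F_+:=F(w^1)\ge\frac m{160b},\qquad F_-:=-F(w^0)\ge\frac m{32\sqrt b}.$$

*Choice of the perturbation.* Let $\varepsilon(\lambda)$ be the fraction of batches with $|\bar w_B^\lambda-q(w^\lambda)|<G_*$. Their number $k$ is never exactly one, because $q$ is a midpoint. So $k^2\le2k(k-1)$.

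For uniformly random $\upsilon$, the means of two distinct batches lie within $2G_*$ of each other with probability at most $640b^2G_*/m$. Hence $E_\upsilon\varepsilon(\lambda)^2\le1280b^2G_*/m$. We may thus fix $\upsilon$ so that
$$\bar\varepsilon:=\varepsilon(0)+\varepsilon(1)+\int_0^1\varepsilon(\lambda)\,d\lambda\le108\,b\sqrt{G_*/m}.$$

*The losses.* Let $\lambda(x)$ be periodic, with a plateau of length $l_+$ at value $1$, a plateau of length $l_-$ at value $0$, and two linear ramps of length $2m/L$. At every node, give record $j$ the derivative
$$w_j^{\lambda(x)}-q(w^{\lambda(x)}).$$
These derivatives are $L$-Lipschitz and satisfy Assumption 2, and $f'(x)=F(w^{\lambda(x)})$.

The integral $I_0$ of $f'$ over the two ramps satisfies $|I_0|\le4m^2/L$. Choose the plateau lengths by
$$F_+l_+=8m^2/L,\qquad F_-l_-=8m^2/L+I_0.$$
Then $f$ is periodic, with oscillation at most $12m^2/L\le\Delta$ and period at most $1700\,bm/L$. The steep plateau occupies a fraction $p$ of the period, where
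$$pF_-\ge\frac m{425b},\qquad p\ge\frac1{425b}.$$
Finally, translate all the losses by a uniformly random fraction of the period.

*Indistinguishability.* In a reference experiment, let the noiseless part of every release be $-1$ with probability $j_*/\mathcal N$ and $+1$ otherwise. The requests and the output are then independent of the translation. So the output lies on the steep plateau with probability $p$.

Couple the reference sign to the real release through the rank of the batch mean. The two agree unless that mean is within $G_*$ of $q$. By (6), the relative entropy of the reference experiment from the real one is at most $2V\bar\varepsilon$. If the constant in $G_*$ is small enough, Pinsker's inequality bounds their total variation distance by $1/(850b)\le p/2$.

The real output therefore lies on the steep plateau with probability at least $p/2$, and this remains true for some fixed translation. Since $s\le2m/\sqrt b$, we have $\ell(F_-)\ge F_-/65$. Consequently,
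$$E\,\ell(|f'(\hat x)|)\ge\frac{pF_-}{130}\ge\frac{cm}b,\qquad E|f'(\hat x)|^2\ge\frac{pF_-^2}2\ge\frac{cm^2}{b^{3/2}}.\qquad∎$$

## Appendix H. Proof of Corollary 1

If $b\phi\le1$, both $bR$ and $\sqrt{m\sqrt bR}$ are at most $\sqrt{L\Delta}$. Part 1 then follows from Theorems 2 and 3 and part 1 of Theorem 4.

For part 2, note that $\ell\big(c(\sqrt{m\sqrt bR}+bR)\big)\ge c'bR$ when $s\le2m/\sqrt b$. Now combine Theorems 1 and 3 with part 2 of Theorem 4.

For part 3, suppose first that $b\le m/\alpha_*$. Then $r\ge\alpha_*$, and part 1 of Theorem 4 applies. If $b>m/\alpha_*$, then $\sqrt{m\sqrt bR}\ge\alpha_*$, and Theorem 3 applies. For $b=\lceil m/\alpha_*\rceil$, we have $r\ge\alpha_*/2$ and $\mathcal E\le C\alpha_*$, so Theorem 2 gives the upper bound. ∎
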